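# Testing bipartite productness at high precision is only logarithmically harder than testing multipartite productness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many copies of an $n$-partite pure state are needed to decide whether it is product across some bipartition or $\epsilon$-far in trace distance from all such states. The best previous upper bound is $O(n/\epsilon^2)$. We show that the costs of the unknown cut and of the precision add rather than multiply: $O(n+\epsilon^{-2}\log n\log\log n)$ copies suffice. We also show that $\Omega(\epsilon^{-2}\log n)$ copies are necessary, and that this is the exact order when $\epsilon\le n^{-1/2-a}$ for any fixed $a>0$. Our tester uses only swap tests, finds the cut, and approximates the generalised geometric measure of entanglement to within a constant factor. A second algorithm solves the hidden cut problem in polynomial time with $O(n\log n+\epsilon^{-2}\log^3 n)$ copies. Two-sided error is essential: testers with perfect completeness need $\Omega(n/(\epsilon^2\log(1/\epsilon)))$ copies.

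## 1 Introduction

A graph is connected when every cut is crossed by an edge. Although there are exponentially many cuts, a small random sample of edges is enough to certify that a well-connected graph is connected [Kar99]. The quantum counterpart of connectivity is genuine multipartite entanglement: a pure state has it when it is entangled across every cut. In this paper we ask how many copies are needed to certify this when the entanglement is weak.

**Definition 1.** Let $|\psi\rangle\in(\mathbb C^d)^{\otimes n}$. A *cut* is a nonempty proper subset $T\subset[n]$. Let $\rho_T$ be the reduced state on $T$, and write
$$E(T)=1-\lambda_{\max}(\rho_T),\qquad E_G=\min_{T\text{ a cut}}E(T).$$

- The state is *bipartite product* (BP) if $E_G=0$.
- It is *$\epsilon$-far from BP* if $E_G\ge\epsilon^2$.
- An *$\epsilon$-tester* accepts BP states and rejects $\epsilon$-far states, each with probability at least $2/3$.

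Here $E(T)$ is the squared trace distance to the nearest state that is product across $T$, and $E_G$ is the *generalised geometric measure of entanglement* [SS10].

Productness across a known partition, and in particular multipartite productness, can be tested with $O(1/\epsilon^2)$ copies [HM13]. For an unknown cut, Harrow, Lin and Montanaro [HLM17] gave a tester using $O(n/\epsilon^2)$ copies. Jones and Montanaro [JM24] proved that $\Omega(n/\log n)$ copies are necessary for every $\epsilon\le1/2$, and asked about the dependence on $\epsilon$.

Bouland, Giurgică-Tiron and Wright [BGW24] showed how to find the cut in polynomial time, again with $O(n/\epsilon^2)$ copies, by viewing this *hidden cut problem* as an abelian state hidden subgroup problem (see also [HEC25]). Liu, Carrasco, Eisert and Bellante [LCEB26] recently proved that the product form of this bound is optimal for the general abelian problem. Heuristics for finding weakly entangled cuts were proposed in [SKZDS26].

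We show that hidden cuts are much easier than general hidden subgroups. Define
$$\kappa=\log\Big(2+\frac{\log n}{\log(2+1/(n\epsilon^2))}\Big).$$
Then $\kappa=O(\log\log n)$ always, and $\kappa=O(1)$ when $\epsilon\le n^{-1/2-a}$ for fixed $a>0$. Our main result is the following.

> **Theorem 2.** There are an absolute constant $c>0$ and an algorithm that performs swap tests on
> $$O\Big(n+\frac{\kappa\log n}{\epsilon^2}\Big)$$
> copies of $|\psi\rangle$ and outputs either a cut or $\bot$. With probability at least $0.9$, both of the following hold:
>
> (a) if it outputs a cut $T$, then $E(T)<\epsilon^2$;
>
> (b) if $E_G\le c\epsilon^2$, then it outputs a cut.

The classical post-processing in Theorem 2 takes exponential time. For exactly product states, a few more logarithmic factors give an efficient algorithm.

> **Theorem 3.** For $c=0$, the guarantees of Theorem 2 can be achieved in time $\mathrm{poly}(n,1/\epsilon,\log d)$ with $O(n\log n+\epsilon^{-2}\log^3n)$ copies. The same resources suffice to find all the factors of a tensor product, provided that each factor on two or more parties is $\epsilon$-far from BP.

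> **Theorem 4.** Let $n,d\ge2$ and $0<\epsilon\le1/2$.
>
> (a) Every $\epsilon$-tester uses $\Omega(\epsilon^{-2}\log n)$ copies.
>
> (b) Every $\epsilon$-tester that accepts BP states with certainty uses $\Omega\big(n/(\epsilon^2\log(1/\epsilon))\big)$ copies.

The upper bounds do not depend on $d$, and the lower bounds allow arbitrary collective measurements. Together with [JM24] they give the following picture.

| Setting | Lower bound | Upper bound |
|---|---|---|
| all $\epsilon\le1/2$ | $\Omega(n/\log n+\epsilon^{-2}\log n)$ | $O(n+\epsilon^{-2}\log n\log\log n)$ |
| $\epsilon\le n^{-1/2-a}$ | $\Omega(\epsilon^{-2}\log n)$ | $O(\epsilon^{-2}\log n)$ |
| perfect completeness | $\Omega(n/(\epsilon^2\log(1/\epsilon)))$ | $O(n/\epsilon^2)$ [BGW24] |

The copy complexity is therefore determined to within a factor $O(\log n)$ for all $n$ and $\epsilon$, and to within a constant at high precision. There, not knowing the cut costs a factor $\log n$ rather than $n$. We note two applications.

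First, Theorem 2 distinguishes $E_G\le c\epsilon^2$ from $E_G\ge\epsilon^2$. Running it with $\epsilon^2=1/2,1/4,\dots$ and taking majority votes estimates any nonzero $E_G$ to within a constant factor. This uses $n+1/E_G$ copies, up to logarithmic factors.

Second, Theorem 4(b) gives the bound $\Omega(n)$ asked for in [JM24], for testers with perfect completeness. It also shows that no such tester, including plain Fourier sampling, can match Theorem 2 when $\epsilon$ is small.

The proof of Theorem 2 has three steps.

(i) A short run of Fourier sampling, as in [BGW24], leaves a linear space of weakly entangled cuts. Lemma 6 shows that the state is then close to a product across their common refinement, with no loss in the number of cuts.

(ii) Relative to this partition, most swap-test outcomes are trivial. The rest can be viewed as hyperedges, which suggests contracting them as in [Kar99, GKP17]. However, independent events on the two sides of the hidden cut sometimes occur together. This creates false hyperedges whose total probability can far exceed $\epsilon^2$. Lemma 7 finds contractions that are safe nonetheless.

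(iii) We alternate these two steps. Each round shrinks the partition by a constant factor, until some block is itself a weakly entangled cut.

### 1.1 Mathematical Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\eta=\epsilon^2$, use $\log$ for the base-2 logarithm, and identify subsets of $[n]$ with vectors in $\mathbb F_2^n$. A partition *respects* $S$ if each of its blocks lies in $S$ or in $S^c$. For a subspace $K\le\mathbb F_2^n$, let $\pi(K)$ be the common refinement of the partitions $\{T,T^c\}$ with $T\in K$.

Our only measurement is that of the product test [MKB05, HM13]. Take two copies of $|\psi\rangle$ and measure the swap operator $F_i$ of each party, with outcome $(-1)^{y_i}$. We call $y\in\{0,1\}^n$ a *sample* and write $p$ for its distribution.

Put $y(T)=\sum_{i\in T}y_i \bmod 2$. We say that $y$ is *odd on $T$* if $y(T)=1$, and that $y$ *touches* a partition $\pi$ if it is odd on some block. For any distribution $r$, define
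$$q_r(T)=\Pr_{y\sim r}[y(T)=1],\qquad \delta_r(\pi)=\Pr_{y\sim r}[y\text{ touches }\pi].$$
We omit the subscript when $r=p$. The following is standard, and is proved in Appendix A.1.

**Fact 5.**

(i) Every sample has $y([n])=0$. If $\rho_T$ has eigenvalues $\lambda_i$, then $q(T)=\sum_{i<j}\lambda_i\lambda_j$ and $E(T)/2\le q(T)\le E(T)$.

(ii) If $|\psi\rangle$ is product across $S$, then $y(S)=y(S^c)=0$, and $y|_S$ and $y|_{S^c}$ are independent.

(iii) If $|\psi\rangle$ is within trace distance $\Delta$ of a state that is product across $\pi$, then $\delta(\pi)\le2\Delta^2$.

## 2 Results

Theorem 2 rests on two lemmas. The first is also used for Theorem 3.

Given a partition $\pi$ with $m$ blocks, the operation $\mathsf{Coarsen}(\pi,\alpha)$ draws $\lceil(m+5)/\alpha\rceil$ samples. It computes the subspace $K$ of unions of blocks on which every sample is even, and returns $\pi(K)$. This takes polynomial time. If $\pi$ respects $S$ and all samples are even on $S$, then $S\in K$, so the output also respects $S$.

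> **Lemma 6.** If $K\le\mathbb F_2^n$ and $q(T)\le\alpha$ for all $T\in K$, then $\delta(\pi(K))\le300\alpha$.
>
> Moreover, let $\mathsf{Coarsen}(\pi,\alpha)$ use independent samples from a distribution $r$ within total variation distance $\alpha$ of $p$. Then with probability at least $0.99$ its output $\pi'$ satisfies $\delta_r(\pi')\le601\alpha$.

The second lemma is purely classical.

> **Lemma 7.** Let $b\ge1$ and $h=\lceil16\ln n/b\rceil$. There is a randomised procedure $\mathsf{Merge}(\pi,b)$ that takes a partition $\pi$ with $m$ blocks and $N$ strings that are even on $[n]$, and returns a coarsening of $\pi$. It has the following properties.
>
> (a) Suppose that $\pi$ respects a cut $S$, and that the strings are independent samples from a state that is product across $S$. Then the output respects $S$, except with probability $n^{-2}$.
>
> (b) Suppose that at most $Ne^{-2b}/20$ of the strings touch $\pi$, and that for at least $3m/4$ of the blocks, $h$ or more strings are odd on the block. Then the output has at most $7m/8$ blocks, except with probability $3n^{-2}$.

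### 2.1 Proof of Main Result

Take $c=10^{-7}$. We will construct a list $\mathcal L$ of cuts which, if $E_G\le c\eta$, contains a cut with $q(T)\le\eta/8$ with probability at least $0.95$.

Given $\mathcal L$, draw $O(\eta^{-1}\log(2+|\mathcal L|))$ fresh samples. Output a listed cut on which less than an $\eta/4$ fraction of them are odd, or $\bot$ if there is none. By Chernoff bounds, with probability at least $0.99$ no listed cut with $q(T)\ge\eta/2$ passes this check, and every listed cut with $q(T)\le\eta/8$ does. Fact 5(i) then gives (a) and (b).

For bounded $n$ we simply list all cuts. So assume that $n$ is large, and fix a cut $S$ with $E(S)\le c\eta$.

**Idealised samples.** The next fact, proved in Appendix A.2, compares $p$ with the samples of an exact product.

**Fact 8.** Let $E(S)\le1/16$, and let $p_0$ be the sample distribution of a closest state that is product across $S$. Put $\Lambda=\{y:p(y)>4p_0(y)\}$, and let $r$ be $p$ conditioned on $y\notin\Lambda$. Then $p(\Lambda)\le8E(S)$, the support of $r$ lies in that of $p_0$, and
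$$\sum_y r(y)^2/p_0(y)\le e^{50E(S)}.$$

For now, suppose that we can sample from $r$. Every such sample is even on $S$, and $r$ is within total variation distance $8c\eta$ of $p$. Call a cut *light* if $q_r(T)\le\eta/16$. A light cut has $q(T)\le\eta/8$.

**The rounds.** Let $\bar n=n+1/\eta$, and start from the partition into singletons. In a round that begins with $m\ge2$ blocks, set
$$x=\max\{\sqrt{m/\bar n},\,\eta\},\qquad \alpha=10^{-6}x,\qquad b=1+\tfrac12\ln\tfrac1x,\qquad N=\lceil3200\,h/\eta\rceil,$$
with $h$ as in Lemma 7. Apply $\mathsf{Coarsen}(\cdot,\alpha)$, and then apply $\mathsf{Merge}(\cdot,b)$ with $N$ fresh samples. Record every block other than $[n]$ that ever appears. These blocks are nested or disjoint, so there are at most $2n$ of them.

**Each round is safe.** Suppose the current partition respects $S$. Then so does the output of $\mathsf{Coarsen}$. By Lemma 7(a), $\mathsf{Merge}$ would fail to preserve this with probability at most $n^{-2}$ on samples from $p_0$. Our constants give $50E(S)N\le\ln n$. By Cauchy–Schwarz and Fact 8, the failure probability on samples from $r$ is at most
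$$\big(e^{50E(S)N}\,n^{-2}\big)^{1/2}\le n^{-1/2}.\tag{1}$$

**Each round is likely to make progress.** Say that the process has *finished* once a light block or the block $[n]$ has appeared. Consider a round that starts before this time.

Since $8c\eta\le\alpha$, Lemma 6 gives $\delta_r(\pi')\le601\alpha$ after $\mathsf{Coarsen}$, with probability at least $0.99$. Suppose this holds and the process has still not finished. We check the hypotheses of Lemma 7(b).

- By Markov's inequality, the first fails with probability at most $20e^{2b}\cdot601\alpha<0.09$.
- No block is light, so the expected number of samples that are odd on a given block is at least $200h$. By Chebyshev's inequality, this number is below $h$ with probability at most $0.02$. Hence the second hypothesis fails with probability at most $0.08$.

So with probability at least $1/2$, the round either finishes the process or leaves at most $7m/8$ blocks.

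**The total cost.** Say that a round has *scale* $j$ if $(7/8)^{j+1}n<m\le(7/8)^jn$. Thus $0\le j\le J=O(\log n)$. In expectation, at most two rounds are spent at each scale before the process finishes. We have
$$\frac1b\le\frac4{1+\ln(\bar n/m)}+\frac2{1+\ln(1/\eta)},$$
so the number of samples used by a round of scale $j$ is
$$O\left(\Big(\frac78\Big)^{j/2}\bar n+\frac1\eta+\frac{\ln n}{\eta\,(1+\ln(\bar n/n)+j)}+\frac{\ln n}{\eta\,(1+\ln(1/\eta))}\right).$$

Now sum over $j$. The first two terms give $O(n+\eta^{-1}\log n)$. The third is a harmonic sum and gives $O(\kappa\eta^{-1}\log n)$. The fourth gives $O(n)$ if $\eta\ge n^{-1/2}$, and $O(\eta^{-1}\log n)$ otherwise.

We may therefore impose limits of $200(J+1)$ rounds and
$$Q=O(n+\kappa\eta^{-1}\log n)$$
samples such that, by Markov's inequality, the process finishes within them with probability at least $0.98$. By (1), all its partitions respect $S$ with probability at least $0.99$. In that case $[n]$ never appears as a block. So with probability at least $0.97$ a light cut is recorded.

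**Using real samples.** Let $\ell=\lceil1/\eta\rceil$ and $I=2\lceil Q/\ell\rceil$. Draw $I$ batches of $\ell$ samples from $p$. For every choice of $I/2$ batches, run the process above on those samples, within the stated limits. Let $\mathcal L$ consist of all the recorded blocks.

Call a batch *clean* if it avoids $\Lambda$. A batch fails to be clean with probability at most $8c\eta\ell\le16c$. Hence at least half of the batches are clean with probability at least $0.99$. Conditioned on which batches are clean, the samples in the clean batches are independent draws from $r$. The run on the first $I/2$ clean batches is therefore the run analysed above.

Finally, $|\mathcal L|\le2n\cdot2^I$, so the last check uses $O((I+\log n)/\eta)=O(Q)$ samples. ∎

### 2.2 Proof of Lemma 6

We may assume that $\alpha\le1/300$. For a partition $\sigma$, let $\Delta(\sigma)$ be the least trace distance from $|\psi\rangle$ to a state that is product across $\sigma$. Choose a basis $T_1,T_2,\dots$ of $K$, and put $K_j=\mathrm{span}(T_1,\dots,T_j)$ and $\sigma_j=\pi(K_j)$. We prove by induction that
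$$\Delta(\sigma_j)\le4\sqrt\alpha.\tag{2}$$
This is trivial for $j=0$. The inductive step has two parts: a triangle inequality that loses a constant factor, and a local estimate that recovers it.

Let $|\phi\rangle$ attain $\Delta(\sigma_{j-1})$. It is within distance $\Delta(\sigma_{j-1})+\sqrt{E(T_j)}$ of a state that is product across $T_j$. A closest such state to $|\phi\rangle$ is obtained by replacing each factor of $|\phi\rangle$ with its leading pair of Schmidt vectors across $T_j$. This state is product across $\sigma_j$. Hence
$$\Delta(\sigma_j)\le2\Delta(\sigma_{j-1})+\sqrt{E(T_j)}\le(8+\sqrt2)\sqrt\alpha.$$
In particular, $\beta:=\Delta(\sigma_j)^2\le1/3$.

For the local estimate we expand about a closest product state, as in [HM13]. Let $\bigotimes_{B\in\sigma_j}|0_B\rangle$ attain $\Delta(\sigma_j)$, and write
$$|\psi\rangle=\sqrt{1-\beta}\,\bigotimes_B|0_B\rangle+\sum_{X\ne\emptyset}|v_X\rangle,\qquad\sum_X\|v_X\|^2=\beta.$$
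Here $|v_X\rangle$ is the component in which the blocks in $X$ are orthogonal to $|0_B\rangle$ and the others are in the state $|0_B\rangle$. If $v_{\{B\}}\neq0$, we could increase the overlap by changing $|0_B\rangle$. So only sets with $|X|\ge2$ contribute.

A uniformly random $T\in K_j$ separates any two given blocks with probability $1/2$. So for some $T\in K_j$, the sets $X$ that meet both sides of $T$ carry squared norm at least $\beta/2$. Across this $T$, in bases that begin with the all-zero vectors, the coefficient matrix of $|\psi\rangle$ is
$$\begin{pmatrix}\sqrt{1-\beta}&t^{\mathsf T}\\ s&V\end{pmatrix},\qquad\text{with}\quad\|V\|_F^2\ge\beta/2,\quad\|s\|^2+\|t\|^2\le\beta.$$

By Fact 5(i) and the Cauchy–Binet formula, $q(T)$ is the sum of the squared moduli of the $2\times2$ minors of this matrix. Keeping only the minors that use the top-left entry gives
$$\sqrt\alpha\ge\big\|\sqrt{1-\beta}\,V-st^{\mathsf T}\big\|_F\ge\sqrt{\frac{\beta(1-\beta)}2}-\frac\beta2\ge\frac{\sqrt\beta}4,$$
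where the last step uses $\beta\le1/3$. This proves (2). Fact 5(iii) then gives $\delta(\pi(K))\le32\alpha$.

For the second statement, a union of blocks with $q_r(T)>\alpha$ is even on all the samples with probability at most $e^{-m-5}$. There are $2^m$ unions. So with probability at least $0.99$, every $T\in K$ has $q_r(T)\le\alpha$, and hence $q(T)\le2\alpha$. The first statement now gives $\delta_r(\pi(K))\le600\alpha+\alpha$. ∎

### 2.3 Proof of Lemma 7

The idea is a noisy version of the fact that a minimal linear dependency cannot straddle the two parts of a direct sum. We look for a smallest set of blocks whose parities nearly cancel.

For a union of blocks $A$, let $w(A)$ be the number of input strings that are odd on $A$. The *size* of $A$ is its number of blocks. Define
$$g(w)=\exp\big(-bw-e^{2b}w^2/N\big).$$
The quadratic term is there to make the following true. We prove it in Appendix A.3.

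**Fact 9.** Let $z_1,z_2\in\mathbb F_2^N$ have Hamming weights $w_1,w_2\le Ne^{-2b}/20$, and let $\tau$ be a uniformly random permutation of the $N$ coordinates. Then
$$\mathbb E_\tau\,g(|z_1+\tau z_2|)\le g(w_1)g(w_2).$$

**The procedure.**

1. If more than $Ne^{-2b}/20$ strings touch $\pi$, return $\pi$.
2. Declare a block $B$ *active* if $w(B)\ge h$, and *inactive* otherwise.
3. While at least half of the blocks are active, and at most $m$ times, do the following.
   - Give each nonempty union of blocks $A$ the weight $W(A)=g(w(A))\,n^{8(a(A)-i(A))}$. Here $a(A)$ and $i(A)$ count its currently active and inactive blocks.
   - Mark each $A$ independently with probability $\min\{1,n^4W(A)\}$.
   - Select a marked set of least size, breaking ties by a fixed order. Link its blocks together and make them all inactive.
4. Return the partition obtained by merging linked blocks.

In step 3 we have $W([n])\ge1$, so a marked set always exists.

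**Proof of (b).** A single active block has weight at most $e^{-bh}n^8\le n^{-8}$. The sets with no active block have total weight at most $(1+n^{-8})^n-1\le2n^{-7}$. So the probability that a set of either kind is ever marked is at most $n\cdot n^4\cdot3n^{-7}=3n^{-2}$.

If none is marked, each iteration deactivates at least one block and links every block that it deactivates to another. The loop then ends with fewer than $m/2$ active blocks. So more than $m/4$ blocks have been linked, and the output has at most $7m/8$ blocks.

**Proof of (a).** Call a union of blocks *pure* if it lies in $S$ or in $S^c$, and *mixed* otherwise. Record the block parities of the samples in two matrices with $N$ rows: $Y_1$ for the blocks in $S$, and $Y_2$ for the blocks in $S^c$.

By Fact 5(ii), these matrices are independent, and each has independent, identically distributed rows. We may therefore take the input to be $(Y_1,\tau Y_2)$, where $\tau$ is an independent, uniformly random permutation of the rows.

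Condition on $Y_1$ and $Y_2$. If either has more than $Ne^{-2b}/20$ nonzero rows, step 1 returns $\pi$ and there is nothing to prove. Otherwise every pure set satisfies the weight condition of Fact 9.

Consider an *ideal* process that performs steps 2–4 but ignores mixed sets. It always has a set to select, because one of $S,S^c$ has $a\ge i$ and hence has weight at least $1$. Its output respects $S$. Since $w(A)$ does not depend on $\tau$ for pure $A$, the entire history of the ideal process is independent of $\tau$.

Couple the real and ideal processes by using, for each set and iteration, the same uniform random variable to decide the mark. Suppose the real process passes step 1. At the first iteration where the two differ, there must be a size $s$ such that

> some mixed set of size $s$ is marked, but no pure set of size less than $s$ is marked.

We bound the probability of this event at a fixed iteration, using the active blocks of the ideal process and conditioning on its past. The permutation $\tau$ is still uniform. By Fact 9, every mixed $A$ satisfies
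$$\mathbb E_\tau W(A)\le W(A\cap S)\,W(A\setminus S).$$

Let $Z$ be the total weight of the pure sets of size less than $s$. Both parts of a mixed set of size $s$ are among these sets. So some mixed set of size $s$ is marked with probability at most $n^4Z^2$. Independently, no pure set of size less than $s$ is marked with probability at most $\exp(-n^4Z)$. The event therefore has probability at most
$$n^4Z^2e^{-n^4Z}\le n^{-4}\,\sup_{u\ge0}u^2e^{-u}\le n^{-4}.$$
There are at most $n$ sizes and $n$ iterations. So the two processes agree except with probability $n^{-2}$. ∎

### 2.4 Proof of Theorem 3

We replace $\mathsf{Merge}$ by clustering with random walks. The walks are personalised PageRank vectors [ACL06], and we analyse them with the entropy method for random walks (see [BDKY15]).

Fix a factorisation of $|\psi\rangle$, and call its parts *factors*. For testing we use $\{S,S^c\}$ if the state is product across a cut $S$, and $\{[n]\}$ otherwise. For the second statement we use the promised factorisation. Set
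$$\gamma=\frac{10^{-4}}{\lceil\ln n\rceil},\qquad\alpha=\min\Big\{\frac{\gamma}{2\cdot10^4},\,n\eta\Big\}.$$

Apply $\mathsf{Coarsen}(\cdot,\alpha)$ to the singletons, using $O(n\log n+1/\eta)$ samples. Every resulting block lies in a factor. By Lemma 6, with probability at least $0.99$,
$$\delta(\pi)\le\gamma/20\qquad\text{and}\qquad\Phi(\pi):=\sum_{B\in\pi}q(B)\le601n^2\eta.\tag{3}$$
The first inequality remains true under any further coarsening.

**One round.** Draw $N=\lceil C\eta^{-1}\ln^2n\rceil$ fresh samples, where $C$ is a large constant, and define $w$ as before.

1. Call a block *low* if $w(B)<N\eta/4$. When testing, stop if there is a low block. Output that block, or $\bot$ if it is $[n]$. When factorising, output all low blocks, discard them, and continue if any blocks remain.
2. Each sample is odd on an even number $s$ of blocks. If $s\ge2$, join every pair of these blocks by an edge of weight $1/(s-1)$. In the resulting graph, $B$ has weighted degree $w(B)$. Let $P$ be the transition matrix of the random walk on this graph.
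3. Let $\mu_B$ be the distribution of the endpoint of a walk from $B$ that stops with probability $\gamma$ before each step. Merge all pairs of blocks with $d_{\rm TV}(\mu_B,\mu_{B'})\le1/2$.

The vectors $\mu_B$ solve a linear system, so a round takes polynomial time. We run at most $\lceil\log(4808n^2)\rceil+2$ rounds, and output $\bot$ if we have not stopped by then. The total number of samples is as claimed.

**Concentration.** Suppose that each block lies in a factor. Call a sample *false for $B$* if it is odd on $B$ and on some block outside the factor containing $B$. By Fact 5(ii) and (3), this has probability at most $q(B)\gamma/20$. Chernoff bounds show that, except with probability $n^{-20}$, the following hold for all blocks $B$.

- If $q(B)\le\eta/8$, then $B$ is low. If $q(B)\ge\eta/2$, then it is not.
- If $q(B)>\eta/8$, then $Nq(B)/2\le w(B)\le2Nq(B)$, and at most $Nq(B)\gamma/10$ samples are false for $B$.

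In particular, a low block has $E(B)<\eta$, which gives guarantee (a). Under the factorisation promise, a block that is a proper subset of its factor has $q(B)\ge\eta/2$. So the low blocks are then exactly the complete factors, and they have $q(B)=0$. In either version, all blocks that reach step 2 have $q(B)>\eta/8$.

**Merges stay inside factors.** Each step of the walk leaves its current factor with probability at most $\gamma/5$, and the expected number of steps is less than $1/\gamma$. So $\mu_B$ puts mass at least $4/5$ on the factor containing $B$. Blocks in different factors have $d_{\rm TV}(\mu_B,\mu_{B'})\ge3/5$, and are not merged.

**Most edges are contracted.** Put $\nu_B=\sum_{B'}P(B,B')\mu_{B'}$, so that $\mu_B=\gamma\mathbf 1_B+(1-\gamma)\nu_B$. Concavity of the entropy $H$, measured in nats, gives $H(\mu_B)\ge H(\nu_B)-\gamma\ln n$.

Choose an ordered edge $(B,B')$ with probability proportional to its weight. Its endpoints have the same distribution, so
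$$\mathbb E\,D_{\rm KL}(\mu_{B'}\|\nu_B)=\mathbb E\,H(\nu_B)-\mathbb E\,H(\mu_B)\le\gamma\ln n\le10^{-4}.$$
Pinsker's inequality and $d_{\rm TV}(\mu_B,\nu_B)\le\gamma$ give $\mathbb E\,d_{\rm TV}(\mu_B,\mu_{B'})\le0.01$. So edges between different blocks of the new partition $\pi'$ carry at most a $0.02$ fraction of the weight.

Let $L_y$ be the Laplacian of the clique added by a sample $y$, and let $\hat L$ be its average over the $N$ samples. Write $\mathbf 1_A$ for the indicator vector of the old blocks inside $A$. We have shown that
$$\sum_{A\in\pi'}\mathbf 1_A^{\mathsf T}\hat L\mathbf 1_A\le0.02\sum_B\frac{w(B)}N\le0.04\,\Phi(\pi).\tag{4}$$

**The potential halves.** We use the matrix Bernstein inequality [Tro12]. It states that if $X_t$ are independent, centred, Hermitian $m\times m$ matrices with $\|X_t\|\le M$ and $\|\sum_t\mathbb EX_t^2\|\le v$, then
$$\Pr\Big[\Big\|\sum_tX_t\Big\|\ge u\Big]\le2m\exp\Big(-\frac{u^2}{2v+2Mu/3}\Big).$$

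Let $R=\mathrm{diag}(q(B))$. The matrix $R^{-1/2}L_yR^{-1/2}$ is positive semidefinite and has norm at most $16/\eta$. Its mean has norm at most $2$. After centring, we may take $M=16/\eta$, $v=32N/\eta$ and $u=0.4N$. Except with probability $n^{-20}$, we obtain
$$\mathbb EL_y\preceq\hat L+0.4R.\tag{5}$$

Suppose that $y$ is odd on $s$ old blocks, of which $s_A$ lie in $A$. If $y(A)=1$, then $s_A$ is odd and $s$ is even, so
$$\mathbf 1_A^{\mathsf T}L_y\mathbf 1_A=\frac{s_A(s-s_A)}{s-1}\ge1.$$
Hence $q(A)\le\mathbf 1_A^{\mathsf T}(\mathbb EL_y)\mathbf 1_A$ for every $A$. Summing over $A\in\pi'$ and using (4) and (5) gives $\Phi(\pi')\le\Phi(\pi)/2$.

A round reaches step 2 only if $\Phi(\pi)>\eta/8$. By (3), the algorithm therefore stops within the allowed number of rounds. If the state is BP, the block $[n]$ never appears, so the tester outputs a cut. Under the factorisation promise, every factor is output. The total failure probability is less than $0.1$. ∎

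### 2.5 Proof of Theorem 4

It suffices to consider qubits. Let $k$ be the number of copies used.

**Proof of (a).** The argument is of coupon-collector type. A similar reduction to binomial variables is used for state identity testing in [HT26].

Take $n-1$ qubits in the states $\sqrt{1-\eta}\,|0\rangle+e^{i\vartheta_j}\sqrt\eta\,|1\rangle$, and apply the isometry
$$|x_1,\dots,x_{n-1}\rangle\mapsto|x_1,\ x_1\oplus x_2,\ \dots,\ x_{n-2}\oplus x_{n-1},\ x_{n-1}\rangle.$$
Let a cut $T$ separate $t\ge1$ of the pairs $\{j,j+1\}$. The parities of the bits in $T$ and in $T^c$ both equal the sum of the corresponding $t$ bits $x_j$. So $\rho_T$ is block diagonal with respect to parity, and its two blocks have traces
$$\tfrac12\big(1\pm(1-2\eta)^t\big)\le1-\eta.$$
The state is therefore $\epsilon$-far from BP. If the $j$th input qubit is replaced by $|0\rangle$, the state becomes product across $\{1,\dots,j\}$.

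Choose the phases independently and uniformly. Then $k$ copies of an input qubit become a mixture of Dicke states whose Hamming weight has distribution $\mathrm{Bin}(k,\eta)$. A tester must thus distinguish $n-1$ independent such variables from the same variables with a uniformly random one set to zero.

The $\chi^2$-divergence of the second distribution from the first is
$$\frac{(1-\eta)^{-k}-1}{n-1}.$$
For the total variation distance to reach $1/3$, this must be at least $4/9$. Hence $k=\Omega(\eta^{-1}\log n)$.

**Proof of (b).** Let $\mathcal V$ be the span of the vectors $|\phi\rangle^{\otimes k}$ with $|\phi\rangle$ BP. The accepting operator of the tester acts as the identity on $\mathcal V$. So for every $\epsilon$-far state, $|\psi\rangle^{\otimes k}$ must have squared distance at least $2/3$ from $\mathcal V$.

Take $|\psi\rangle=\sqrt{1-\eta}\,|0^n\rangle+\sqrt\eta\,|1^n\rangle$, which has $E_G=\eta$. Group the $k$ qubits held by each party, and put $N_w=\binom kw$. Then
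$$|\psi\rangle^{\otimes k}=\sum_w\sqrt{\beta_w}\,|G_w\rangle,\qquad|G_w\rangle=N_w^{-1/2}\sum_{x\in\{0,1\}^k,\ |x|=w}|x\rangle^{\otimes n},$$
where $\beta$ is the distribution $\mathrm{Bin}(k,\eta)$.

For each of the $\Gamma=2^{n-1}-1$ bipartitions $\{T,T^c\}$, consider
$$|u_{T,w}\rangle=N_w^{-1/2}\sum_{|x|=|x'|=w}|x\rangle^{\otimes T}|x'\rangle^{\otimes T^c}.$$
This vector is invariant under permuting the copies on either side separately. Since a symmetric subspace is spanned by tensor powers, it lies in $\mathcal V$.

The difference $|u_{T,w}\rangle-|G_w\rangle$ has squared norm $N_w-1$. These differences have disjoint supports for different bipartitions or different $w$, and they are orthogonal to all the vectors $|G_{w'}\rangle$. Approximate $|G_w\rangle$ by the average of $|u_{T,w}\rangle$ over bipartitions when $N_w\le\Gamma$, and by zero otherwise. This gives
$$\frac23\le\mathbb E_{w\sim\beta}\min\{1,N_w/\Gamma\}\le\frac13+\Pr[N_w>\Gamma/3].$$

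Now $\mathbb E\log N_w$ is the entropy of $k$ independent Bernoulli$(\eta)$ bits conditioned on their sum. It is therefore at most $kH_2(\eta)$, where $H_2$ is the binary entropy. For $n\ge4$, Markov's inequality gives
$$kH_2(\eta)\ge\tfrac13\log(\Gamma/3)=\Omega(n).$$
The claim follows from $H_2(\eta)=O(\eta\log(1/\eta))$. For $n<4$ it follows from (a). ∎

## 3 Concluding Remarks

Up to logarithmic factors, testing bipartite productness takes $n+1/\epsilon^2$ copies, and so does finding a hidden cut. At high precision the testing complexity is exactly $\Theta(\epsilon^{-2}\log n)$. The saving over the general state hidden subgroup problem comes from the tensor structure: cuts can be intersected, and the two sides of a product cut fluctuate independently.

Our bounds do not match in every regime. They differ by a factor of at most $O(\log\log n)$ when $\epsilon\le n^{-1/2}$. For larger $\epsilon$ they differ by at most $O(\log n)$, and we have not tried to exploit measurements on more than two copies there.

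We also do not know whether the constant-factor approximation of $E_G$ can be computed in polynomial time, or whether relative error $1+o(1)$ is possible with a similar number of copies.

## A Additional Proofs

### A.1 Proof of Fact 5

(i) The value $(-1)^{y(T)}$ is the measured eigenvalue of $F_T=\prod_{i\in T}F_i$, whose expectation is $\mathrm{Tr}\rho_T^2$. So $q(T)=(1-\mathrm{Tr}\rho_T^2)/2=\sum_{i<j}\lambda_i\lambda_j$, which vanishes for $T=[n]$. The inequalities follow from $\lambda_{\max}^2\le\mathrm{Tr}\rho_T^2\le\lambda_{\max}$.

(ii) Both the state and the measurement factorise across $S$. Apply (i) to each factor.

(iii) If $|\phi\rangle$ is product across $\pi$, then the projector $\prod_{B\in\pi}(1+F_B)/2$ fixes $|\phi\rangle^{\otimes2}$. Hence $1-\delta(\pi)\ge|\langle\phi|\psi\rangle|^4\ge1-2\Delta^2$. ∎

### A.2 Proof of Fact 8

Write $E=E(S)$, and choose the closest product state $|\phi\rangle$ so that $\langle\phi|\psi\rangle=\sqrt{1-E}$. The numbers $\sqrt{p(y)}$ and $\sqrt{p_0(y)}$ are the norms of the projections of $|\psi\rangle^{\otimes2}$ and $|\phi\rangle^{\otimes2}$ onto a family of mutually orthogonal subspaces. Therefore
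$$\sum_y\big(\sqrt{p(y)}-\sqrt{p_0(y)}\big)^2\le\big\||\psi\rangle^{\otimes2}-|\phi\rangle^{\otimes2}\big\|^2=2E.$$

On $\Lambda$, each summand is at least $p(y)/4$, so $p(\Lambda)\le8E$. Outside $\Lambda$, the condition $p_0(y)=0$ forces $p(y)=0$, and we omit such $y$. For the remaining $y$,
$$\frac{p(y)^2}{p_0(y)}=\frac{(p(y)-p_0(y))^2}{p_0(y)}+2p(y)-p_0(y)\le9\big(\sqrt{p(y)}-\sqrt{p_0(y)}\big)^2+2p(y)-p_0(y).$$
Summing over $y\notin\Lambda$ gives at most $18E+1-2p(\Lambda)+p_0(\Lambda)\le1+18E$. Hence
$$\sum_y\frac{r(y)^2}{p_0(y)}\le\frac{1+18E}{(1-8E)^2}\le e^{50E}.\qquad∎$$

### A.3 Proof of Fact 9

Put $\lambda=e^{2b}/N$, and let $X$ be the number of coordinates at which $z_1$ and $\tau z_2$ both equal $1$. Then $|z_1+\tau z_2|=w_1+w_2-2X$. Since $4\lambda(w_1+w_2)\le0.4$, expanding the square gives
$$g(w_1+w_2-2X)\le g(w_1)\,g(w_2)\,e^{-2\lambda w_1w_2}\,\xi^X,\qquad\text{where }\xi=e^{2b+0.4}\le1.5\,e^{2b}.$$
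Any $j$ given coordinates all lie in the support of $\tau z_2$ with probability at most $(w_2/N)^j$. So
$$\mathbb E\,\xi^X=\sum_j(\xi-1)^j\,\mathbb E\binom Xj\le\sum_j\binom{w_1}j\Big(\frac{\xi w_2}N\Big)^j\le e^{\xi w_1w_2/N}\le e^{1.5\lambda w_1w_2}.$$
Combining the two bounds proves the claim. ∎
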